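# NONLINEAR CONFOUNDING WITH LOG-CONCAVE REGRESSORS: THE LINK-FREE MINIMAX RATE IS PARAMETRIC EXACTLY UP TO FOUR INDICES

Claude

*Autonomous unpublished manuscript*

Inverse regression estimates dimension reduction directions at the root-$n$ rate without modeling the link, provided that the regressors satisfy a linearity condition. We ask what survives when this condition fails. The regressor has an unknown log-concave density on $R^p$, and $n\ge Cp$. The link is any measurable function of a known number $d$ of indices, subject only to a fixed lower bound on the strength of each direction. For $d\le4$, the minimax squared error is of order $p/n$. For $d\ge5$ it is not: it is at least of order $\sqrt{\log n}/n$ when $d=5$, and $n^{-8/(d+3)}$ when $d\ge6$. The loss is due to nonlinear confounding. If Li's measure of nonlinearity is bounded by a number $\kappa\le n^{-8/(d+3)}$, the minimax error is of order $p/n+\kappa$ for every $d$. The exact rate for $d\ge5$ with unrestricted $\kappa$ is left open.

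*AMS subject classifications.* 62G08, 62C20, 62J20.

*Key words and phrases.* Dimension reduction, linearity condition, log-concavity, minimax rate, nonlinear confounding, semiparametrics.

**1. Introduction.** Consider $n$ independent observations from the model

$$y=f(B'\mathbf x,\varepsilon),\tag{1.1}$$

where $B$ is a $p\times d$ matrix of rank $d<p$, $\varepsilon$ is independent of $\mathbf x$, and $f$ is an arbitrary measurable real function. The target is the column space of $B$, called the effective dimension reduction (e.d.r.) space. Link-free methods for estimating it usually rest on the condition that

$$E(\mathbf x\mid B'\mathbf x)\text{ is linear in }B'\mathbf x.\tag{1.2}$$

Li (1997) gave the name *nonlinear confounding* to the difficulties caused by the failure of (1.2). He measured the failure by a number $\kappa$ and computed the resulting loss of Fisher information for a smooth link. His larger concern was how much can be learned about the model at all. An information calculation does not settle that question, because it does not say whether the remaining information can be extracted.

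We study the question for log-concave regressors. They include uniform distributions on convex bodies and affine images of independent exponential or logistic variables, for which (1.2) typically fails. No smoothness is assumed of the link or of the density.

1.1. *Confounding that is too fine to be seen.* The obstacle is shown by the following example. Fix a smooth function from $[0,1]$ to $[0,1]$ which vanishes near the endpoints and equals 1 on $[1/8,7/8]$. The *bump* of a box is the product of copies of this function, rescaled to its sides.

EXAMPLE 1.1. Let $\mathbf x=(u_1,u_*,z)$, where $u_*=(u_2,\dots,u_d)$ and $d\ge2$. Let $q_0$ be the standard normal density conditioned on $u_*\in[0,1]^{d-1}$ and $|z|\le1$. Cut $[0,1]^{d-1}$ into cubes of side $h$. On each cube, let $w(u_*)$ be its bump multiplied by a sign. Put $v_1=u_1+\theta z$, and take the regressor density and the mean of a response $y=\pm1$ to be

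$$q_0\,[1+w\,(\sin u_1-\sin v_1)],\qquad g=(w^2\sin v_1+w)/4.\tag{1.3}$$

The indices are $(v_1,u_*)$. The density is log-concave if $\theta/h^2$ is small. Averaging over the sign of $w$ gives the joint density

$$\tfrac12q_0\,[1+\tfrac14\,y\,w^2\sin u_1],\tag{1.4}$$

which does not involve $\theta$. A ripple in the design has combined with a ripple in the link to cancel the tilt of the index. With unknown random signs, only observations that share a cube can reveal $\theta$.

1.2. *The effect of the number of indices.* Assume that each e.d.r. direction has strength bounded below, in the sense of Definition 2.2. We prove that for $d\le4$ the squared error $p/n$ is attainable, uniformly over all such links and all log-concave designs, once $n\ge Cp$. For $d\ge6$, Example 1.1 rules this out.

At $d=5$ the example gives only the parametric lower bound. We settle this case by superposing ripples of about $\log n$ different shapes. A martingale stopping rule keeps the design log-concave.

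1.3. *Section outlines.* Section 2 states the main theorem. Section 3 shows that log-concavity supplies two derivatives, in an averaged sense, to the regression of $\mathbf x$ on the indices. Section 4 constructs the estimator. Lower bounds are given in Section 5, and the case $d=5$ in Section 6. Section 7 concludes. The longer proofs are in the Appendix.

1.4. *Background for* (1.1). Under (1.2), root-$n$ estimation goes back to Brillinger (1983), Li and Duan (1989) and Li (1991). Lin, Li, Huang and Liu (2021) obtain minimax rates under linearity and coverage conditions. Hall and Li (1993) show that (1.2) holds approximately for most directions in high dimension. For normal regressors and general links, see Damian, Pillaud-Vivien, Lee and Bruna (2024) and Damian, Lee and Bruna (2025). Diakonikolas, Kane and Ma (2026) give efficient multi-index classifiers for log-concave regressors; their criterion is prediction error.

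Methods that avoid (1.2) use smoothness or a model for $E(\mathbf x\mid B'\mathbf x)$ [Li and Dong (2009), Ma and Zhu (2012)]. With smooth links, Xia (2007) obtains the root-$n$ rate for $d\le3$. Dalalyan, Juditsky and Spokoiny (2008) obtain it up to logarithms for $d\le4$. As far as we know, the rate $p/n$ for arbitrary links and log-concave designs has not been published even for $d=1$.

Several ideas are borrowed. Our estimating function is of the residual type used by Ma and Zhu (2012). It is density weighted as in Powell, Stock and Stoker (1989). Iterating a correction for confounding is suggested in Remark 7.2 of Li (1997). Lower bounds based on two nuisance functions with common random signs are due to Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Stopping a martingale to bound a multiscale sum is a classical device of harmonic analysis.

**2. Two measures and the main theorem.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $v=B'\mathbf x$.

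DEFINITION 2.1 [Li (1997)]. Let $\mathbf r$ be the residual from the linear regression of $\mathbf x$ on $v$. The nonlinearity along $B$ is

$$\kappa_B=\max_{a:\ \operatorname{var}(a'\mathbf r)>0}\frac{\operatorname{var}E(a'\mathbf r\mid v)}{\operatorname{var}(a'\mathbf r)}.$$

DEFINITION 2.2. For a unit vector $e\in R^d$, let $v_e$ be the projection of $v$ on $e^\perp$. The strength of the model is

$$\tau_B=\inf_e\ \sup_{a,S}\ \Big|E\big[1\{y\le a\}\,\{1_S(v)-P(v\in S\mid v_e)\}\big]\Big|,\tag{2.1}$$

where $a$ ranges over $R$ and $S$ over half-spaces of $R^d$.

For $d=1$, this is the largest absolute covariance between $1\{y\le a\}$ and $1\{v\le b\}$. For log-concave $\mathbf x$, we have $\tau_B>0$ exactly when $y$ is not conditionally independent of $\mathbf x$ given any $v_e$ (Section A.1). Thus positivity says only that no index is redundant. Both measures are invariant under affine changes of $\mathbf x$ and changes of basis in the e.d.r. space.

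Let $\mathcal M(p,d,\tau,\kappa)$ consist of all models (1.1) in which $\mathbf x$ has a log-concave density, $\tau_B\ge\tau$ and $\kappa_B\le\kappa$. The mean and the covariance $\Sigma$ of $\mathbf x$ are unknown. The choice $\kappa=1$ places no restriction on confounding.

Our loss is $D(\hat B,B)=d-\sum\rho_i^2$, where the $\rho_i$ are the canonical correlations between $\hat B'\mathbf x$ and $B'\mathbf x$. If $\Sigma$ has bounded condition number, $D$ is comparable to $|P_{\hat B}-P_B|^2$, where $P_B$ is the orthogonal projection on the columns of $B$. Define

$$R_n(p,d,\tau,\kappa)=\inf\Big\{r:\ \sup_{\mathcal M(p,d,\tau,\kappa)}P\{D(\hat B,B)>r\}\le\tfrac14\text{ for some estimator }\hat B\Big\}.$$

THEOREM 2.1. *For every $d\ge1$ there is $\tau_0>0$ with the following property. For $0<\tau\le\tau_0$ there are $c,C>0$, depending only on $d$ and $\tau$, such that for all $p>d$, $n\ge Cp$ and $0\le\kappa\le1$,*

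$$R_n\le C\Big[\frac pn+\min\Big\{\kappa,\Big(\frac p{n^2}\Big)^{4/(d+4)}\Big\}\Big],\tag{2.2}$$

$$R_n\ge c\Big[\frac pn+\min\big\{\kappa,\ n^{-8/(d+3)}\big\}\Big].\tag{2.3}$$

*If $d=5$ and $\kappa\ge n^{-1/2}$, then also*

$$R_n\ge c\,\frac{\sqrt{\log n}}n.\tag{2.4}$$

For $d\le4$ we have $(p/n^2)^{4/(d+4)}\le\sqrt p/n$. The next statement is therefore immediate.

COROLLARY 2.1. *Under the conditions of Theorem 2.1:*

(a) *If $d\le4$, then $R_n\asymp p/n$ for every $\kappa$.*

(b) *If $d\ge5$ and $\kappa=1$, then $nR_n\to\infty$ for every fixed $p$.*

(c) *If $\kappa\le n^{-8/(d+3)}$, then $R_n\asymp p/n+\kappa$ for every $d$.*

REMARK 2.1. For $d\ge6$ and fixed $p$, the parametric rate holds exactly when $\kappa=O(1/n)$. It is not enough that $\kappa\to0$, although the loss of information computed by Li (1997) vanishes with the nonlinearity.

**3. Consequences of log-concavity.** Let $\mathcal L_k$ be the set of log-concave densities on $R^k$ whose mean has norm at most 1 and whose covariance has eigenvalues in $[1/4,4]$. We use three known facts.

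(F1) Marginals of log-concave functions are log-concave [Prékopa (1973)].

(F2) Every $q\in\mathcal L_k$ satisfies $q(x)\le Ce^{-c|x|}$, with constants depending only on $k$ [Kim and Samworth (2016)].

(F3) $\mathcal L_k$ is weakly compact. Weak convergence in it implies convergence in $L^1$, and uniform convergence on compact subsets of the interior of the limit's support [Cule and Samworth (2010), Schuhmacher, Hüsler and Dümbgen (2011)].

Fix an integer $J$. A *profile* is a pair $\Pi=(\pi,g)$, where $\pi\in\mathcal L_d$ and $g=(g_1,\dots,g_J)$ maps $R^d$ measurably into $[0,1]^J$. We identify it with the measures $\pi,\pi g_1,\dots,\pi g_J$ and use the sum of their bounded-Lipschitz distances. Every sequence of profiles has a subsequence along which $\pi$ converges in $L^1$ and $g$ converges weak-star in $L^\infty$. Hence the profiles form a compact space. Define $\tau(\Pi)$ by (2.1), with the $J$ functions $g_j(v)$ replacing the indicators $1\{y\le a\}$.

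LEMMA 3.1. *The function $\tau(\Pi)$ is continuous. It vanishes if and only if, for some $e\ne0$, all the distributional derivatives $\partial_eg_j$ vanish in the interior of the support of $\pi$.*

The proof is in Section A.1. Now fix a smooth even probability density $K$ supported in the unit ball of $R^d$, and put $K_h=h^{-d}K(\cdot/h)$. For a density $q(s,t)$ in $\mathcal L_{d+r}$ and a weight $\phi$, write

$$m_\phi(s)=\int\phi(s,t)\,q(s,t)\,dt.$$

LEMMA 3.2. *Let $\phi$ be a polynomial of degree at most 2 with coefficients bounded by 1. Suppose that the marginal density of $s$ is at least $b$ on the $4b$-neighborhood of a compact set $\Omega$. Then, with $C$ depending only on $d,r,b$:*

(a) *$m_\phi$ is locally Lipschitz on the $2b$-neighborhood of $\Omega$, and $|m_\phi|+|\nabla m_\phi|\le C$ there.*

(b) *$\int_\Omega|K_h*m_\phi-m_\phi|\le Ch^2$ for $h\le b$.*

(c) *Along a convergent sequence of such densities, $m_\phi$ and $\nabla m_\phi$ converge in $L^1$ on the $2b$-neighborhood.*

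To prove this, let $\omega_1(a)=\log(1+e^a)$ and $\omega_2(a)=\int_{-\infty}^a\omega_1$. These are positive, and they are log-concave by (F1), being successive integrals of the logistic function. Moreover,

$$a=\omega_1(a)-\omega_1(-a),\qquad a^2=2\omega_2(a)+2\omega_2(-a)-4\omega_2(0).$$

By polarization it suffices to treat the weights $1$ and $\omega_i(\ell(s,t))$, with $\ell$ in a fixed finite list of linear forms. For such a weight, (F1) gives $m=e^{-V}$ with $V$ convex.

By (F2), $m\le C$. On the $4b$-neighborhood, (F2) also gives $|s|\le C$ and $\int_{|t|\le C}q(s,t)\,dt\ge b/2$, so that $m\ge c$. Thus $V$ is bounded there, and its subgradients are bounded on the $3b$-neighborhood. This proves (a).

In (c), the functions $m$ converge in $L^1$ by (F2) and (F3), and hence pointwise by (a). Gradients of pointwise convergent convex functions converge almost everywhere. Bounded convergence finishes (c).

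For (b), take a subgradient $\xi$ of $V$ at a point $s$ of the $2b$-neighborhood. For $|a|\le b$,

$$m(s+a)\le m(s)e^{-\xi'a}\le m(s)(1-\xi'a)+C|a|^2.$$

Since $K$ is even, $K_h*m-m\le Ch^2$ at $s$. Choose $0\le\chi\le1$ with bounded second derivatives, equal to 1 on $\Omega$ and supported in its $b$-neighborhood. Then

$$\Big|\int\chi\,(K_h*m-m)\Big|=\Big|\int m\,(K_h*\chi-\chi)\Big|\le Ch^2.$$

The identity $|a|=2a_+-a$ now gives (b). □

**4. Estimation by matched pairs.** This section proves (2.2). Constants depend only on $d$ and $\tau$. Split the sample into five equal parts. Each stage is analyzed conditionally on the success of the earlier ones.

Use the first part to standardize $\mathbf x$. For log-concave vectors, $Cp$ observations estimate the covariance to any fixed relative accuracy in operator norm, with any fixed confidence [Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2010)]. The mean is handled by Chebyshev's inequality. With probability $0.99$, the standardized regressor therefore has

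$$|E\mathbf x|\le0.1,\qquad\|\Sigma-I\|_{\rm op}\le0.1.\tag{4.1}$$

Take $J$ responses $a_1,\dots,a_J$ from the second part. Put $Y_j=1\{y\le a_j\}$ and $g_j(v)=E(Y_j\mid v)$. For $J=J(\tau)$ large, their empirical distribution function is uniformly within $\tau/4$ of the true one with probability $0.99$. Every $1\{y\le a\}$ is then within $\tau/2$ in $L^1$ of zero or of some $Y_j$. Hence the profile of the model belongs to the compact set

$$\mathcal K=\{\Pi:\tau(\Pi)\ge\tau/2\}.$$

4.1. *A starting value.* Slice $R^d$ into the cubes of side $1/H$ filling $[-H,H]^d$, together with one outer slice. For a $p\times d$ matrix $A$ with orthonormal columns, define

$$T_H(A)=\max_j\sup_S\big|E\big[Y_j\{1_S(\mathbf x)-P(\mathbf x\in S\mid\text{slice of }A'\mathbf x)\}\big]\big|,$$

where $S$ now ranges over half-spaces of $R^p$. Let $\hat A$ minimize the empirical version of $T_H$ on the third part.

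LEMMA 4.1. *For every $\epsilon>0$ there are $H$ and $C$, depending only on $d,\tau,\epsilon$, such that $|P_{\hat A}-P_B|\le\epsilon$ with probability $0.99$ whenever $n\ge Cp$.*

The proof is in Section A.2.

4.2. *The estimating function.* Let $u=\hat A'\mathbf x$, and let $z\in R^{p-d}$ be the remaining orthonormal coordinates. A candidate space is described by a $(p-d)\times d$ matrix $\Theta$, with indices

$$s=u+\Theta'z.$$

Choose the basis of the true space so that $v=u+\Theta_*'z$. By Lemma 4.1, $|\Theta_*|$ can be made smaller than any prescribed constant. If $|\Theta|\le0.1$ and $t$ consists of $r$ orthonormal projections of $z$, then (4.1) puts the density of $(s,t)$ in $\mathcal L_{d+r}$.

Let $\Gamma(\Theta)=\operatorname{cov}(z,s)\operatorname{cov}(s)^{-1}$, and let a tilde denote an independent copy. Given vector fields $\psi_j:R^d\to R^d$, define

$$\Psi(\Theta)=\sum_jE\Big[Y_j\,K_h(s-\tilde s)\,\{z-\tilde z-\Gamma(\Theta)(s-\tilde s)\}\,\psi_j(s)'\Big].\tag{4.2}$$

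The term in $\Gamma$ removes the linear trend of $z$. Matching on $s$ removes most of the nonlinear trend.

For a smooth link, one would take $\psi_j=\nabla g_j$. Here the gradient need not exist. The next lemma provides a smooth substitute that works for all nearby models, in every dimension $p$.

LEMMA 4.2. *For every $\Pi_0\in\mathcal K$ there are smooth compactly supported $\psi_1,\dots,\psi_J$ and constants $0<\delta\le1/20$, $C_1\ge2$ with the following property. Suppose that (4.1) holds, $|\Theta_*|\le1/20$, and the true profile is within $\delta$ of $\Pi_0$. Put $\Delta=\Theta_*-\Theta$. Then, for $|\Delta|\le\delta$ and $h\le\delta$,*

$$\langle\Delta,\Psi(\Theta)-\Psi(\Theta_*)\rangle\ge|\Delta|^2,\tag{4.3}$$

$$|\Psi(\Theta)-\Psi(\Theta_*)|\le C_1|\Delta|,\tag{4.4}$$

$$|\Psi(\Theta_*)|\le C_1\min\{\sqrt{\kappa_B},\,h^2\}.\tag{4.5}$$

The proof is in Section A.3.

To choose $\psi$ from the data, cover $\mathcal K$ by finitely many open balls with centers $\Pi_i$ and radii $\delta_i/4$, where $\delta_i$ is given by the lemma. Let $\delta$ now be the smallest $\delta_i$, and $C_1$ the largest of the corresponding constants.

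Form the empirical profile of $(u,Y_1,\dots,Y_J)$ from the fourth part. Empirical measures on $R^d$ converge in bounded-Lipschitz distance, uniformly under a second moment bound, and $E|u-v|\le C|\Theta_*|$. So, for $|\Theta_*|$ small and $n$ large, the empirical profile is within $\delta/4$ of the true one with probability $0.99$. Select any $i$ for which it is within $\delta_i/2$ of $\Pi_i$. Such an $i$ exists, and Lemma 4.2 applies to it.

4.3. *Iteration.* Given two fresh batches of size $m$, estimate (4.2) by averaging over the $m^2$ pairs. Estimate $\Gamma$ from sample covariances, clipping the eigenvalues of the sample covariance of $s$ to $[1/4,4]$. Bounded fourth moments give $E|\hat\Gamma-\Gamma|^2\le Cp/m$.

Consider one entry $Z=Y_jK_h(s-\tilde s)(t-\tilde t)\psi_{jk}(s)$, where $t$ is a coordinate of $z$ or $s$. By (F2), $EZ^2\le Ch^{-d}$. Its conditional means given one of the two observations are bounded by $C(1+|t|)$ and $C(1+|\tilde t|)$. The average of $Z$ over pairs thus has variance at most $C/m+C/(m^2h^d)$. There are $O(p)$ entries, and $|\Gamma|\le C$. Whenever $m^2h^d\ge1$, it follows that

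$$E|\hat\Psi(\Theta)-\Psi(\Theta)|\le C\Big(\frac pm+\frac p{m^2h^d}\Big)^{1/2}.\tag{4.6}$$

Take $h=(p/m^2)^{1/(d+4)}$ if this gives $h^4\le\kappa$, and $h=\delta$ otherwise. For $m\ge Cp$, (4.5) and (4.6) yield

$$|\Psi(\Theta_*)|+E|\hat\Psi(\Theta)-\Psi(\Theta)|\le Cr(m),\qquad r(m)^2=\frac pm+\min\Big\{\kappa,\Big(\frac p{m^2}\Big)^{4/(d+4)}\Big\}.$$

Put $\lambda=C_1^{-2}$ and $\varrho=\sqrt{1-\lambda}$. Starting from $\Theta_0=0$, iterate

$$\Theta_l=\Theta_{l-1}+\lambda\hat\Psi(\Theta_{l-1}),$$

with fresh batches of size $m_l=\lceil A_0p\varrho^{-l/2}\rceil$. Stop at the last step $T$ that the fifth part allows. Then $m_T\ge cn$.

Write $e_l=|\Theta_l-\Theta_*|$, and arrange that $e_0\le\delta/2$. By (4.3) and (4.4),

$$|\Delta-\lambda\{\Psi(\Theta)-\Psi(\Theta_*)\}|\le\varrho|\Delta|.$$

Until the error first exceeds $\delta$, we therefore have $e_l\le\varrho e_{l-1}+\xi_l$, with $\xi_l\ge0$ and $E\xi_l\le Cr(m_l)$. Set $\xi_l=0$ afterwards.

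Since $r(m)\le2(p/m)^{2/(d+4)}$, a large constant $A_0$ makes $\sum\xi_l\le\delta/2$ with probability $0.99$. On that event the error never exceeds $\delta$, and

$$e_T\le\varrho^T+\sum_l\varrho^{T-l}\xi_l.$$

The function $mr(m)$ is increasing, so $r(m_l)\le2\varrho^{-(T-l)/2}r(m_T)$. The last sum consequently has mean at most $Cr(n)$. Also $\varrho^T\le C(p/n)^2$. Markov's inequality and the earlier failure probabilities give $e_T\le Cr(n)$ with probability at least $3/4$. As $D\le Ce_T^2$, this proves (2.2). □

REMARK 4.1. The iteration takes polynomial time, but the starting value uses an exhaustive search. Low-degree lower bounds indicate that no polynomial-time start exists for all links at $n\asymp p$, even with normal regressors [Damian, Lee and Bruna (2025)]. The finite list of fields $\psi$ depends only on $d$ and $\tau$. It is obtained by compactness, so the constants are not explicit.

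REMARK 4.2. The second batch in each step needs no responses. With $N\ge n$ additional regressor vectors, enlarge it by the factor $\lfloor N/n\rfloor$. The same proof replaces $p/n^2$ in (2.2) by $p/(nN)$. The rate $p/n$ is then restored for every $d$ once $N\ge(n/p)^{d/4}$.

**5. Least favorable designs.** We now prove (2.3). In all our constructions, $y$ is an integer that codes $d$ conditionally independent signs.

For the term $p/n$, take $\mathbf x=(u,z)$ standard normal and $v=(u_1+\theta'z,u_2,\dots,u_d)$, with $\theta\in R^{p-d}$. Give the signs the means $\frac12\sin v_k$. Then $\kappa_B=0$, and Lemma 3.1 bounds $\tau_B$ below for small $|\theta|$. The ball of radius $\epsilon$ contains $16^{p-d}$ points at mutual distances at least $\epsilon/16$. The Kullback–Leibler divergences between the corresponding samples are at most $Cn\epsilon^2$. Fano's inequality with $\epsilon^2=c(p-d)/n$ gives $R_n\ge cp/n$, since $p-d\ge p/(d+1)$.

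5.1. *A common framework.* The other two bounds use regressors $(u_1,u_*,z)$ with density $q_0(1+b)$, where $q_0$ is as in Example 1.1 and $\int q_0b=0$. Any remaining regressors are independent standard normals. The indices are $v=(u_1+\theta z,u_*)$. The signs have means $g(v),v_2/2,\dots,v_d/2$, where $|g|\le1/2$.

Given $u_*$, the last $d-1$ signs have the same law under all our hypotheses. We omit them from likelihoods and write $y$ for the first sign. Membership in $\mathcal M$ follows from three observations.

*Log-concavity.* The Hessian of $\log q_0$ is $-I$ on its convex support. So $q_0(1+b)$ is log-concave if $\|b\|_{C^2}$ is below a small constant.

*Nonlinearity.* Under $q_0$, the conditional law of $z$ given $v$ is a symmetric law on $[-1,1]$ tilted by $e^{\theta v_1z}$. Hence $|E(z\mid v)|\le\theta|v_1|$. The factor $1+b$ changes this mean by at most $C\|b\|_\infty$. The residual variance of $z$ is bounded below, so

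$$\kappa_B\le C(\theta+\|b\|_\infty)^2.\tag{5.1}$$

*Strength.* Our families will have $\theta+\|b\|_\infty\to0$ as $n\to\infty$. With $\mathbf e_1$ the first coordinate vector, they will also satisfy

$$\int_{[1,2]\times[0,1]^{d-1}}\{g(v)-g(v-3\mathbf e_1)\}\,dv\ge c.\tag{5.2}$$

Then $\tau_B\ge\tau_0(d)$ for large $n$. Otherwise Lemma 3.1, applied after a fixed standardization of $v$, gives a limit in which $g,v_2,\dots,v_d$ are all constant along some direction. That direction must be $\mathbf e_1$. This contradicts (5.2), which survives weak-star limits.

The spaces with tilts $0$ and $\theta$ are at distance comparable to $\theta$, and all covariances have bounded condition number. Suppose that a mixture of models with tilt $0$ and a mixture with tilt $\theta$ give sample laws within $1/4$ in total variation. Then every test errs with probability at least $3/8$ under one of them, so $R_n\ge c\theta^2$. It is enough to make their squared Hellinger distance a small constant.

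5.2. *Ripples of one size.* Use (1.3), with independent fair signs on the cubes. Here $b=w(\sin u_1-\sin v_1)$ has conditional mean zero given $u_*$, by symmetry. We have $\|b\|_\infty\le\theta$ and $\|b\|_{C^2}\le C\theta/h^2$, and (5.2) holds.

Condition on all the values of $u_*$, whose law does not depend on the hypothesis. Different cubes are then independent. By (1.4), a cube with one observation has the same law under both mixtures.

For fixed signs, one observation contributes at most $C\theta^2$ to the squared Hellinger distance. By subadditivity and convexity, a cube with $m\ge2$ observations contributes at most $Cm\theta^2$. The expected number of observations that share a cube is at most $Cn^2h^{d-1}$. The total is therefore at most $C\theta^2n^2h^{d-1}$.

Choose $1/h=\lceil n^{2/(d+3)}\rceil$ and $\theta=c\min\{\sqrt\kappa,h^2\}$. For small $c$, the models belong to $\mathcal M$ and the Hellinger distance is small. This proves (2.3) for $d\ge2$. For $d=1$, its second term is smaller than its first. □

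**6. Five indices.** We prove (2.4), leaving one information calculation to the Appendix. The idea is to divide the cancellation of the tilt among $L$ ripples. Their curvatures add like a random walk, so that the total is of order $\sqrt L$ times that of one ripple.

Let $L=\lfloor c_0\log n\rfloor$, with $c_0$ small. Choose an integer $1/h$ such that

$$\mu=n\,16^{-L}h^4\in[\sqrt L,\,16\sqrt L].$$

For $k=1,\dots,L$, put

$$\ell_k=16^{k-L},\qquad h_k=2^{-k}h,\qquad a_k=(\ell_k/L)^{1/2}.$$

Then $h\le\ell_1$ for large $n$, and

$$n\ell_kh_k^4=\mu,\qquad\frac{a_k}{\ell_k}=\frac1{La_k},\qquad a_kh_k^2=\rho:=\Big(\frac\mu{nL}\Big)^{1/2}.\tag{6.1}$$

A *cell of level $k$* is an interval of length $\ell_k$ in $u_1$ times a cube of side $h_k$ in $u_*$, taken from the regular grid on $[0,1]^5$. As $k$ increases, cells become longer and thinner. Give every cell an independent coefficient, uniform on $[-1,1]$.

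At a point $u=(u_1,u_*)$, let $\sigma_k$ be the coefficient of its level-$k$ cell. Let $\alpha_k(u_1)$ and $\varphi_k(u_*)$ be the bumps of the corresponding interval and cube. Define $T_0=0$ and

$$T_k=T_{k-1}+h_k^2I_k\sigma_k\varphi_k.$$

Here $I_k=1$ if the Hessian of $T_{k-1}$ in $u_*$, taken at the same $u_1$ and at the center of the level-$k$ cube, has norm at most $M\sqrt L$. Otherwise $I_k=0$.

The cubes are nested, so $I_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. The Hessian in question is thus a sum of bounded martingale differences. By Chebyshev's inequality, a large absolute constant $M$ gives

$$P(I_k=1)\ge1/2.\tag{6.2}$$

Across a level-$k$ cube, the Hessian of $T_{k-1}$ varies by at most $C\sum_{j<k}h_k/h_j\le C$. Considering the last level with $I_k=1$, we see that the Hessian of $T_L$ in $u_*$ is everywhere at most $C\sqrt L$. Also $|T_L|\le Ch^2$, and its gradient in $u_*$ is at most $Ch$.

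The ripples of the design and of the link are

$$W=-\frac{\alpha_1T_L}{L\rho}=-\frac{\alpha_1}L\sum_k\frac{I_k\sigma_k\varphi_k}{a_k},\qquad G=\sum_ka_k\sigma_k\alpha_k\varphi_k,$$

both set to zero for $u_1\notin[0,1]$. They are smooth: $T_L$ does not vary with $u_1$ inside a level-1 interval, and $\alpha_1$ vanishes near its ends. Since $h\le\ell_1$,

$$\|W\|_{C^2}\le\frac C{\sqrt L\,\rho}=C\sqrt{n/\mu}.\tag{6.3}$$

With $E_\sigma$ denoting the mean over the coefficients, put

$$\gamma(u)=-\int_{-\infty}^{u_1}E_\sigma(WG)(a,u_*)\,da,\qquad g=\gamma+G,\qquad b=\theta zW(u).$$

Cross terms have mean zero, so

$$-E_\sigma(WG)=\frac{\alpha_1}{3L}\sum_kP(I_k=1)\,\alpha_k\varphi_k^2.$$

This lies in $[0,1/3]$. By (6.2) and the shape of the bumps, its integral over $[0,1]^5$ is bounded below. Hence (5.2) holds. Since $|G|\le2/\sqrt L$, we also have $|g|\le1/2$ for large $n$.

LEMMA 6.1. *If $c_0$ is small and $0\le\theta\le c\sqrt{\mu/n}$ with $c$ small, the squared Hellinger distance between the mixtures with tilts $0$ and $\theta$ is at most $Cn\theta^2\mu/L+o(1)$.*

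The proof is in Section A.4. Take $\theta=c\sqrt{\mu/n}$. By (6.3), every design in the mixture is log-concave. Since $\|W\|_\infty\le C4^L$, (5.1) gives $\kappa_B\le n^{-1/2}$. The bound of Lemma 6.1 is $Cc^2+o(1)$, because $\mu^2\asymp L$. Therefore $R_n\ge c'\mu/n$, which is (2.4). □

**7. Conclusion.** For log-concave regressors and arbitrary links of strength at least $\tau$, the findings are as follows.

1. *Up to four indices.* Nonlinear confounding costs at most a constant factor in the minimax error.
2. *Five or more indices.* Confounding destroys the parametric rate, even along designs whose $\kappa$ measure tends to zero.
3. *The meaning of $\kappa$.* For $\kappa\le n^{-8/(d+3)}$, Li's measure enters the order of the minimax error additively.

We have not determined the exact rate for $d\ge5$ and $\kappa=1$. For fixed $p$ and $d\ge6$, its exponent lies between $8/(d+4)$ and $8/(d+3)$. Designs concentrated near a curve are not log-concave and are not covered.

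## APPENDIX

**A.1. Proof of Lemma 3.1.** For densities $q,\bar q$, sets $S,\bar S$ and any $\sigma$-field $\mathcal G$,

$$\|qP_q(S\mid\mathcal G)-\bar qP_{\bar q}(\bar S\mid\mathcal G)\|_1\le2\|q-\bar q\|_1+\|q1_S-\bar q1_{\bar S}\|_1.\tag{A.1.1}$$

Indeed, call the two conditional probabilities $\eta$ and $\bar\eta$, and let $\varsigma$ be the sign of $\eta-\bar\eta$. The left side is at most $\|q-\bar q\|_1+\int\bar q(\eta-\bar\eta)\varsigma$. The last integral equals $\int(\bar q-q)\eta\varsigma+\int(q1_S-\bar q1_{\bar S})\varsigma$.

Compactify the half-spaces by adding $\emptyset$ and $R^d$. Rotations act continuously on $L^1$. By (A.1.1), the function $\pi\{1_S-P(S\mid v_e)\}$ therefore depends continuously in $L^1$ on $(\pi,e,S)$. Its integral against $g_j$ is then jointly continuous in $(\Pi,e,S)$. All these variables range over compact sets, so $\tau(\Pi)$ is continuous and the infimum is attained.

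The same integral is the mass that the signed measure $\{g_j-E(g_j\mid v_e)\}\pi$ gives to $S$. By the Cramér–Wold theorem, it vanishes for all $S$ exactly when $g_j$ is almost surely a function of $v_e$. On a convex support, this is equivalent to $\partial_eg_j=0$. □

In (2.1), the supremum is lower semicontinuous in $e$, so the infimum is again attained. The last paragraph then gives the characterization of $\tau_B>0$ stated in Section 2.

**A.2. Proof of Lemma 4.1.** Take $B$ with orthonormal columns. Consider any sequence of models satisfying (4.1), with profiles in $\mathcal K$, and let $H_k\to\infty$.

First, $T_{H_k}(B_k)\to0$. Choose nearly maximizing half-spaces $S_k$. Project on a $(d+1)$-dimensional space containing $B_k$ and the normal of $S_k$, with $B_k$ as the first basis vectors. Along a subsequence, the densities and half-spaces converge. For the limit density, conditioning on ever finer slices converges in $L^1$ to conditioning on $v$. By (A.1.1),

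$$E\big|P(S_k\mid v)-P(S_k\mid\text{slice of }v)\big|\to0.$$

The claim follows because $E[Y_j\{1_{S_k}-P(S_k\mid v)\}]=0$.

Second, $T_{H_k}(A_k)\to0$ implies $|P_{A_k}-P_{B_k}|\to0$. Project on the span of $A_k$ and $B_k$, with $A_k$ as the first basis vectors. Along a subsequence its dimension is constant, and the densities, frames and links converge. By (A.1.1), the limit satisfies

$$E\big[g_j(B'\mathbf x)\{1_S(\mathbf x)-P(S\mid A'\mathbf x)\}\big]=0\quad\text{for all }j,S.$$

So each $g_j(B'\mathbf x)$ is almost surely a function of $A'\mathbf x$. If the two spaces differed, there would be a vector $\xi$ with $A'\xi=0$ and $e=B'\xi\ne0$. Differentiating along $\xi$ would give $\partial_eg_j=0$ in the interior of the support of $v$, for all $j$. This contradicts Lemma 3.1, as the limit profile is in $\mathcal K$.

Together, the two claims give $H$ and $\eta>0$ such that $T_H(A)\le T_H(B)+\eta$ forces $|P_A-P_B|\le\epsilon$.

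Finally, the function $ab/c$ is Lipschitz on $0\le a,b\le c$. Thus the empirical error in $T_H$ is at most $C_H$ times the largest error in the probability of an intersection of a slice, a half-space and possibly an event $\{Y_j=1\}$. These sets form a class of Vapnik–Chervonenkis dimension $O(p)$. The expected uniform error is therefore $O(\sqrt{p/n})$ [van der Vaart and Wellner (1996)]. For $n\ge Cp$, the error in $T_H$ is below $\eta/2$ with probability $0.99$. □

**A.3. Proof of Lemma 4.2.** Write $\Pi_0=(\pi_0,g^0)$, and let $O$ be the interior of the support of $\pi_0$.

*Choice of $\psi$.* Let $(v,t)$ have a density in $\mathcal L_{d+r}$, $r\le d$, with $v$-marginal $\pi_0$. For a $d\times r$ matrix $\Lambda$ with $|\Lambda|=1$, put

$$Q(v)=\pi_0(v)^2\operatorname{cov}(\Lambda t\mid v),\qquad M=\Lambda\Lambda'.\tag{A.3.1}$$

Exhaust $O$ by compact convex sets $O_i$. On $O_i$, (F2) bounds the conditional density of $t$ by $C_ie^{-c|t|}$. Its covariance therefore has eigenvalues bounded above and away from zero. With Lemma 3.2(a), this gives

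$$c_iM\preceq Q\preceq C_iM,\qquad\operatorname{Lip}(Q)\le C_i\quad\text{on }O_i,\tag{A.3.2}$$

with constants depending only on $\pi_0$ and $O_i$.

Let $\mathcal W$ be the set of all pairs $(M,Q)$ satisfying (A.3.2) for every $i$, with $M\succeq0$ and $\operatorname{tr}M=1$. It is convex, and compact under locally uniform convergence. For smooth fields $\psi_j$ compactly supported in $O$, define

$$\mathcal I_Q(\psi)=-\sum_j\int g^0_j\operatorname{div}(Q\psi_j).$$

This is linear in $Q$. It is continuous on $\mathcal W$, since gradients of uniformly convergent, uniformly Lipschitz functions converge weak-star.

No $\mathcal I_Q$ is identically zero. If it were, mollification would make it vanish on compactly supported Lipschitz fields too. Take a nonzero $e$ in the range of $M$ and a smooth scalar test function $\chi$. By (A.3.2), $Q$ is invertible on that range, and $\chi Q^{-1}e$ is Lipschitz. Using it as a single $\psi_j$ gives $\int g_j^0\partial_e\chi=0$ for every $j$ and $\chi$. This contradicts Lemma 3.1.

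The functionals $\mathcal I_Q$ thus form a weak-star compact convex set that omits zero. By the separation theorem, there is one $\psi$ with

$$\mathcal I_Q(\psi)\ge3\quad\text{for all }(M,Q)\in\mathcal W.\tag{A.3.3}$$

Let $\Omega$ be its support. By (F3), if $\delta$ is small, the densities of all the indices $s$ under consideration satisfy the hypothesis of Lemma 3.2 for a common $b\ge\delta$.

*Proof of* (4.4). Write $\Psi=F-\Gamma F_0$, where $F$ contains the factor $z-\tilde z$ and $F_0$ the factor $s-\tilde s$. Put $\theta=|\Delta|$ and $\zeta=\Delta'z/\theta$. Then $\zeta=\Lambda t$, where $t$ consists of at most $d$ orthonormal projections of $z$ and $|\Lambda|=1$. For $0\le a\le\theta$, let $s_a=v-a\zeta$ and

$$\Phi(a)=\sum_jE\big[g_j(v)\,\psi_j(s_a)'(\zeta-\tilde\zeta)\,K_h(s_a-\tilde s_a)\big].$$

We have $\langle\Delta,F(\Theta)-F(\Theta_*)\rangle=\theta\{\Phi(\theta)-\Phi(0)\}$. With $\dot\psi_j$ denoting the Jacobian,

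$$\begin{aligned}\dot\Phi(a)=&-\sum_jE\big[g_j(v)\,\{\dot\psi_j(s_a)\zeta\}'(\zeta-\tilde\zeta)\,K_h(s_a-\tilde s_a)\big]\\&-\sum_jE\big[g_j(v)\,\psi_j(s_a)'(\zeta-\tilde\zeta)(\zeta-\tilde\zeta)'\,\nabla K_h(s_a-\tilde s_a)\big].\end{aligned}\tag{A.3.4}$$

Integrate out the independent copy first. For a polynomial $\phi$ of degree at most 2 and a point $s\in\Omega$,

$$E[\phi(\tilde t)K_h(s-\tilde s_a)]=K_h*m_\phi(s),\qquad E[\phi(\tilde t)\nabla K_h(s-\tilde s_a)]=K_h*\nabla m_\phi(s),\tag{A.3.5}$$

where $m_\phi$ refers to the density of $(s_a,t)$. By Lemma 3.2(a), these are bounded uniformly in $h$. Hence $|\dot\Phi|\le C$.

The same calculation bounds the derivative of $\langle\Delta_1,F\rangle$ for any $|\Delta_1|=1$. One factor $\zeta-\tilde\zeta$ becomes $\Delta_1'(z-\tilde z)$, and $t$ has dimension at most $2d$. So $F$ is $C$-Lipschitz.

For $F_0$, observe that $(s-\tilde s)K_h(s-\tilde s)$ is $h$ times a rescaling of the smooth kernel $xK(x)$. The calculation therefore shows that $F_0$ is bounded by $Ch$ and is $Ch$-Lipschitz. By (4.1), $\Gamma$ is bounded and Lipschitz. Thus $\Gamma F_0$ is $Ch$-Lipschitz, and (4.4) follows.

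*Proof of* (4.3). In view of the last bound, it suffices to show that $\dot\Phi\ge2$ when $\delta$ is small. Suppose not, and take a violating sequence with $\delta\to0$. Along a subsequence, the dimension of $t$ is constant, and $\Lambda$ and the density of $(v,t)$ converge. The links converge weak-star to $g^0$ on $O$. The density of $(s_a,t)$ has the same limit as that of $(v,t)$.

By (A.3.5), each term of (A.3.4) is a finite sum of expressions

$$\int g_j(v)\Big[\int\phi(t)\,\chi(v-a\Lambda t)\,q(v,t)\,dt\Big]dv.$$

Here $\phi$ is a polynomial. The function $\chi$ is an entry of $\psi_j$ or $\dot\psi_j$ multiplied by one of the convolutions in (A.3.5). By Lemma 3.2(a) and (c), the functions $\chi$ are bounded and converge in $L^1$. By (F2) and (F3), the bracket converges in $L^1(dv)$. We may therefore pass to the limit.

For the limit density, write $m_0=\pi_0$, $m_k=\pi_0E(\zeta_k\mid v)$ and $m_{kl}=\pi_0E(\zeta_k\zeta_l\mid v)$. Then (A.3.1) reads $Q_{kl}=m_0m_{kl}-m_km_l$. The first line of (A.3.4) tends to

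$$-\sum_{j,k,l}\int g_j^0\,(\partial_l\psi_{jk})\,Q_{kl}.$$

The second tends to

$$-\sum_{j,k,l}\int g_j^0\,\psi_{jk}\,(m_{kl}\partial_lm_0-m_k\partial_lm_l-m_l\partial_lm_k+m_0\partial_lm_{kl}).$$

The expression in parentheses is $\partial_lQ_{kl}$. Hence $\dot\Phi\to\mathcal I_Q(\psi)\ge3$, a contradiction.

*Proof of* (4.5). Fix a unit vector $a\in R^{p-d}$. Let $k(v)$ be the conditional mean, given $v$, of the residual from the linear regression of $a'z$ on $v$. Since $E(Y_j\mid\mathbf x)=g_j(v)$,

$$a'\Psi(\Theta_*)=\sum_jE\big[g_j(v)K_h(v-\tilde v)\{k(v)-k(\tilde v)\}\psi_j(v)'\big].$$

The density $\pi$ of $v$ is bounded, so the norm of this vector is at most $CE|k(v)|\le C\sqrt{\kappa_B}$.

With $m=\pi k$, the same vector equals

$$\sum_j\int g_j\,\{m\,(K_h*\pi-\pi)-\pi\,(K_h*m-m)\}\,\psi_j'.$$

The residual is an affine function of $(v,a'z)$ with bounded coefficients. Lemma 3.2(b) thus bounds the norm by $Ch^2$. Since $\Psi$ has $d$ columns, (4.5) follows. □

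**A.4. Proof of Lemma 6.1.** Given $u$ and all the coefficients, the likelihood ratio of $(z,y)$ under tilt $\theta$ to that under tilt $0$ is

$$\frac{(1+\theta zW)\{1+yg(u+\theta z\mathbf e_1)\}}{1+yg(u)}=1+\theta zU+\theta^2V,\qquad U=\frac{W+y(Wg+\partial_1g)}{1+yg}.$$

Only derivatives in $u_1$ occur, so $|U|,|V|\le N_L:=C^L$.

*Reduction to a posterior mean.* Condition on the $n$ values of $u$, whose law does not depend on the hypothesis. Group the observations into blocks according to the cube of side $h$ containing $u_*$. Blocks are independent under both mixtures.

Let $\hat U_i$ be the posterior mean of $U_i$ under tilt $0$, given all pairs $(u,y)$. In a block of $m$ observations, the mixture likelihood ratio is the posterior mean of the product of the individual ratios. It equals $1+\theta\sum z_i\hat U_i$, up to an error of at most $3(m\theta N_L)^2e^{2m\theta N_L}$.

Under tilt $0$, the $z_i$ are centered and independent of each other and of everything else. The squared Hellinger distance of the block is at most its chi-squared divergence, hence at most

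$$2\theta^2\sum_iE\hat U_i^2+18(m\theta N_L)^4e^{4m\theta N_L}.$$

There are at most $n$ blocks, and each $m$ is binomial with mean at most $C\mu16^L$. The remainder terms have expected sum at most $n\theta^4e^{CL}$, which is $o(1)$ for small $c_0$. It remains to prove that $E\hat U_1^2\le C\mu/L$.

Fix the value $u$ of the first observation. We may suppose that $u\in[0,1]^5$, since $U=0$ otherwise. Let $\mathcal D$ denote the other $n-1$ pairs $(u,y)$. Bayes' formula gives

$$\hat U_1=\frac{E(W\mid\mathcal D)+y\,E(Wg+\partial_1g\mid\mathcal D)}{1+y\,E(g\mid\mathcal D)}.$$

The denominator is at least $1/2$. So it suffices to show that

$$|E\{X\chi(\mathcal D)\}|\le C\sqrt{\mu/L}\quad\text{whenever }E\chi^2=1,\tag{A.4.1}$$

for $X=W$ and for $X=Wg+\partial_1g$, both evaluated at $u$.

*The information about the coefficients.* Let $\sigma_1,\dots,\sigma_L$ be the coefficients of the cells containing $u$. Let $\bar\chi$ be the conditional mean of $\chi$ given all coefficients, and $\bar\chi_k$ its derivative in $\sigma_k$.

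For $j\le k$, the cells of levels $j$ and $k$ overlap in volume at most $\ell_jh_k^4=16^{j-k}\mu/n$. The Fisher information of $\mathcal D$ for $(\sigma_1,\dots,\sigma_L)$, in a direction $\beta$, is therefore at most

$$C\mu\sum_{j,k}16^{-|j-k|}|\beta_j\beta_k|a_ja_k\le C'\mu\sum_k\beta_k^2a_k^2.$$

Apply the Cramér–Rao inequality with $\beta_k=\bar\chi_k/a_k^2$, and average over the coefficients. This gives

$$\sum_kE\bar\chi_k^2/a_k^2\le C\mu.\tag{A.4.2}$$

*Two types of terms.* Suppose first that $X=\sum_k\sigma_k\xi_k$, where $\xi_k$ does not involve $\sigma_k$ and $|\xi_k|\le C/(La_k)$. Integration by parts for the uniform law gives

$$E(\sigma_k\xi_k\bar\chi)=\tfrac12E\{(1-\sigma_k^2)\xi_k\bar\chi_k\}.$$

The Cauchy–Schwarz inequality and (A.4.2) then give (A.4.1).

Suppose next that $X$ is a bounded centered function of $\sigma_1,\dots,\sigma_L$. Apply the Poincaré inequality on $[-1,1]^L$, conditionally on the other coefficients. It gives

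$$|E(X\bar\chi)|\le C\Big(\sum_kE\bar\chi_k^2\Big)^{1/2}.$$

Since $a_k^2\le1/L$, (A.4.2) again gives (A.4.1).

By the definition of $\gamma$,

$$Wg+\partial_1g=W\gamma+\partial_1G+\{WG-E_\sigma(WG)\}.$$

The functions $W$ and $W\gamma$ are of the first type. So is $\partial_1G$, by (6.1). The off-diagonal part of $WG$ is also of the first type, with

$$\xi_k=-\frac{\alpha_1I_k\varphi_k}{La_k}\sum_{j\ne k}a_j\sigma_j\alpha_j\varphi_j.$$

The diagonal part is $-\alpha_1L^{-1}\sum_kI_k\sigma_k^2\alpha_k\varphi_k^2$. It is bounded by 1 and has mean $E_\sigma(WG)$, so after centering it is of the second type. This proves (A.4.1) and the lemma. □

## REFERENCES

ADAMCZAK, R., LITVAK, A. E., PAJOR, A. and TOMCZAK-JAEGERMANN, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* **23** 535–561.

BRILLINGER, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann* 97–114. Wadsworth, Belmont, CA.

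CULE, M. and SAMWORTH, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* **4** 254–270.

DALALYAN, A. S., JUDITSKY, A. and SPOKOINY, V. (2008). A new algorithm for estimating the effective dimension-reduction subspace. *J. Mach. Learn. Res.* **9** 1647–1678.

DAMIAN, A., LEE, J. D. and BRUNA, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

DAMIAN, A., PILLAUD-VIVIEN, L., LEE, J. D. and BRUNA, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

DIAKONIKOLAS, I., KANE, D. M. and MA, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

HALL, P. and LI, K. C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* **21** 867–889.

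KIM, A. K. H. and SAMWORTH, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44** 2756–2779.

LI, B. and DONG, Y. (2009). Dimension reduction for nonelliptically distributed predictors. *Ann. Statist.* **37** 1272–1298.

LI, K. C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–342.

LI, K. C. (1997). Nonlinear confounding in high-dimensional regression. *Ann. Statist.* **25** 577–612.

LI, K. C. and DUAN, N. (1989). Regression analysis under link violation. *Ann. Statist.* **17** 1009–1052.

LIN, Q., LI, X., HUANG, D. and LIU, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49** 1–20.

MA, Y. and ZHU, L. (2012). A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* **107** 168–179.

POWELL, J. L., STOCK, J. H. and STOKER, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* **57** 1403–1430.

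PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

SCHUHMACHER, D., HÜSLER, A. and DÜMBGEN, L. (2011). Multivariate log-concave distributions as a nearly parametric model. *Stat. Risk Model.* **28** 277–295.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
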